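# How Far Can Errors Be Amplified in Offline RL with Linear Function Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Foster and Kakade (2020) showed that offline policy evaluation with horizon $H$ can require $\Omega((d/2)^H)$ samples, even when every policy has a value function linear in $d$ known features and the data cover those features as well as possible. In supervised learning, however, the dimension is only a proxy. What matters is the spectrum of the feature covariance, and a decaying spectrum permits polynomial sample complexity in any dimension.

We determine the minimax error of offline policy evaluation under optimal coverage, up to universal constants, for every spectrum whose eigenvalues have even multiplicity. It is the error curve of supervised learning *composed with itself $H$ times*. A flat spectrum gives sample complexity $\Theta(d^H/\varepsilon^2)$. Geometric decay gives $H^{(1+o(1))H}$ at fixed accuracy. Power-law decay gives a sample complexity that is *doubly exponential* in $H$. We also settle the power-law case when the agent may choose the data distribution. With eigenvalues of order $j^{-\beta}$ and $H\gtrsim\log(1/\varepsilon)$, the best choice for our features needs $\exp(\Theta((H/\varepsilon)^{2/(\beta-1)}))$ samples. This is also the cost of state aggregation, which makes no use of linearity.

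## 1 Introduction

Offline reinforcement learning (RL) evaluates or improves a policy from a fixed dataset. The standard approach solves one regression problem for each of the $H$ levels, and each regression takes its labels from the one solved before it. Wang, Foster and Kakade (2020), henceforth WFK, proved that the resulting growth of errors cannot be avoided by any algorithm. Their result assumes that the $Q$-function of every policy is linear in $d$ features of norm at most one, and that the feature covariance of the data has smallest eigenvalue $1/d$. They prove a lower bound of $\Omega((d/2)^H)$ samples. Their analysis of Least-Squares Policy Evaluation (LSPE) gives an upper bound of about $d^{2H}$.

It may therefore seem that only the base of the exponential remains to be found. But their coverage condition forces all eigenvalues to be equal. Kernel features and learned embeddings typically have decaying spectra, with no useful smallest eigenvalue. Regression is unaffected, since its guarantees depend only on an effective dimension. One might expect the same substitution to work in offline RL, giving $\mathrm{poly}(1/\varepsilon)^H$ samples whenever regression needs $\mathrm{poly}(1/\varepsilon)$. This leads to our question:

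> **For a given covariance spectrum, how much harder is offline RL than supervised learning?**

**Our Contributions.** We answer the question up to universal constants, and the expectation above turns out to be false. To a spectrum we attach an explicit function $\omega$, such that $\omega(n^{-1/2})$ is the order of the minimax error of regression from $n$ samples at a worst-case test point.

**Theorem 1.1 (Informal).** *Fix a spectrum whose eigenvalues have even multiplicity. Suppose the $Q$-function of every policy is linear with a parameter of norm at most one, and the data have optimal feature coverage. With $n$ samples per level, the minimax error of policy evaluation is*
$$\underbrace{\omega\circ\cdots\circ\omega}_{H\text{ times}}\,(n^{-1/2}),$$
*up to constants that depend on neither $n$, $H$ nor the spectrum.*

The following table gives the number of samples per level needed for error $\varepsilon$.

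| Spectrum | Supervised learning ($H=1$) | Horizon $H$ |
|---|---|---|
| flat, dimension $d$ | $\Theta(d/\varepsilon^2)$ | $\Theta(d^H/\varepsilon^2)$ |
| $2^{-j}$ | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ | $H^{(1+o(1))H}$ for fixed $\varepsilon$ |
| $j^{-2}$ | $\Theta(\varepsilon^{-4})$ | $(\Theta(1)/\varepsilon)^{2^{H+1}}$ |

The faster growth comes from a feedback effect. Each level demands finer accuracy from the level after it. Finer accuracy involves more eigendirections, and more eigendirections give a larger amplification factor.

We highlight four further points.

- **Choosing the data does not restore an exponential bound.** Let the agent choose the data distributions knowing the features, the policy and the initial state, but not the dynamics. For a power-law spectrum, the exponent of the convergence rate still decays geometrically in $H$. At a small constant accuracy, the sample complexity is $\exp(\Theta(H^{2/(\beta-1)}))$, where the power of $H$ is unbounded as $\beta\downarrow1$ (Theorem 4.4).
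- **The hard instances are simple in other respects.** One feature map serves all $n$ and $H$. Transitions are deterministic and may be revealed to the estimator, and every policy is hard to evaluate.
- **Nothing is lost per level.** Losing a constant at each level would leave an exponential gap. We avoid this with a data distribution that has exactly the prescribed covariance and on which a given linear function has constant magnitude (Lemma 4.6).
- **The bound cannot be improved.** LSPE attains it when the ridge parameter is allowed to depend on the level (Theorem 5.2).

## 2 Related Work

**Existing Algorithms and Analysis.** WFK analyze LSPE in finite dimension. Perdomo et al. (2022) and Amortila et al. (2026) give instance-dependent guarantees under linear realizability, in terms of the dynamics projected onto the features. Our bounds instead take the worst case over the dynamics for a given spectrum.

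For kernels, Duan, Wang and Wainwright (2021) obtain optimal rates for on-policy evaluation. The closest kernel result is that of Long and Han (2021). They bound the error of RL above and below by a modulus of continuity of the same kind as $\omega$, and relate it to the spectrum. Their modulus is applied once, and their upper bound for unknown transitions needs an additional assumption on the Bellman operator. We show that under realizability alone the modulus must be applied $H$ times.

**Hardness Results.** Amortila, Jiang and Xie (2020) and Chen, Scherrer and Bartlett (2021) adapt the WFK bound to discounted problems. Zanette (2021) proves a discounted lower bound, exponential in $d$, that holds for the best choice of data. Appendix A uses his idea of placing the value function in a direction that the data miss.

Foster et al. (2022) and Jia et al. (2024) prove lower bounds under concentrability, which is incomparable with spectral coverage. To our knowledge, no earlier result under spectral coverage identifies the dependence on the spectrum, or gives growth faster than exponential in a finite horizon $H$ for a fixed feature map.

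**Error Amplification in RL.** We take from WFK the basic mechanism of sending covered states to an uncovered state where a linear function is large. Averagers avoid amplification (Gordon, 1995), and we use one to match the lower bound in Theorem 4.4.

**Tools from Regression.** The role of the modulus of continuity in estimating linear functionals is due to Donoho and Liu (1991) and Donoho (1994). Our $\omega$ is within a factor $\sqrt2$ of the kernel complexity of Mendelson (2002). Lemma B.1 is a pointwise form of a trace inequality of Mourtada and Rosasco (2022).

## 3 The Offline Policy Evaluation Problem

**Episodic Reinforcement Learning.** An MDP has disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, an action set $\mathcal A$, a transition kernel $P$ from each level to the next, random rewards in $[-1,1]$, and a fixed initial state $s_1$. State spaces may be infinite, and all maps are measurable.

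**Value Functions.** For a policy $\pi$, let $Q_h^\pi(s,a)$ and $V_h^\pi(s)$ be the expected total reward from level $h$ onward. Set $V^\pi_{H+1}=0$ and $V^\pi=V_1^\pi(s_1)$.

**Linear Function Approximation.** The agent knows a feature map $\phi$ with values in $\mathbb R^d$ or $\ell_2$. As usual for dimension-free guarantees, we bound the norm of the parameter.

**Assumption 1 (Realizability).** For every policy $\pi$ and level $h$, there is $\theta_h^\pi$ with $\|\theta_h^\pi\|\le1$ such that $Q_h^\pi(s,a)=\langle\theta_h^\pi,\phi(s,a)\rangle$ on $\mathcal S_h\times\mathcal A$.

**Offline Data.** For each $h$, the agent receives $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu_h$. The datasets of different levels are independent. Given $\phi$, $s_1$ and $\pi$, the agent outputs an estimate $\hat V$ of $V^\pi$. Its *error* is $(\mathbb E(\hat V-V^\pi)^2)^{1/2}$.

**Notation.** Let $\Lambda_h=\mathbb E_{\mu_h}[\phi\phi^\top]$, $\|x\|_A^2=\langle x,Ax\rangle$ and $x_+=\max\{x,0\}$. We write $A+\gamma$ for $A+\gamma I$, and $\omega^{\circ k}$ for the $k$-fold iterate of $\omega$. Logarithms are natural unless a base is shown.

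## 4 The Lower Bound: The Regression Error Composes with Itself

A *spectrum* is a finite or infinite sequence $\lambda_1\ge\lambda_2\ge\dots>0$ with $\sum_i\lambda_i=1$. We assume throughout that $\lambda_{2j-1}=\lambda_{2j}$, as happens for the sine and cosine in Fourier features. Put $p_j=2\lambda_{2j}$, so that $\sum_jp_j=1$. The effective dimension at scale $\gamma>0$ is
$$d_\gamma=\sum_i\frac{\lambda_i}{\lambda_i+\gamma}=\sum_j\frac{p_j}{p_j/2+\gamma}.$$

**Assumption 2 (Optimal Feature Coverage).** For each $h$, the nonzero eigenvalues of $\Lambda_h$ are $(\lambda_i)$, and
$$\langle\phi(s,a),(\Lambda_h+\gamma)^{-1}\phi(s,a)\rangle\le d_\gamma\qquad\text{for all }(s,a)\in\mathcal S_h\times\mathcal A\text{ and }\gamma>0 .$$

The left side has mean exactly $d_\gamma$ under $\mu_h$, so no smaller bound is possible. The assumption says that, at every scale, each state-action pair is covered as well as an average data point. Multiplying by $\gamma$ and letting $\gamma\to\infty$ shows that $\|\phi\|\le1$. For the flat spectrum $\lambda_i=1/d$ in $\mathbb R^d$, Assumption 2 is precisely the coverage assumption of WFK.

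For $t>0$, define
$$\omega(t)=\inf_{\gamma>0}\sqrt{(t^2+\gamma)\,d_\gamma}.$$

**Lemma 4.1.** *The function $\omega$ is nondecreasing and has the following properties.*

1. *$\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and the same holds for each iterate of $\omega$.*
2. *$\min\{1,\sqrt2\,t\}\le\omega(t)\le1$.*
3. *$\sum_i\min\{\lambda_i,t^2\}\le\omega(t)^2\le2\sum_i\min\{\lambda_i,t^2\}$.*

*Proof.* Monotonicity and part 1 follow from the definition. Letting $\gamma\to\infty$ gives $\omega\le1$. Since $\lambda_i\le1/2$, we have $(t^2+\gamma)d_\gamma\ge(t^2+\gamma)/(1/2+\gamma)\ge\min\{1,2t^2\}$. Finally, $\lambda_i(t^2+\gamma)/(\lambda_i+\gamma)$ is at least $\min\{\lambda_i,t^2\}$ for every $\gamma$, and at most twice that for $\gamma=t^2$. ∎

Let $\mathfrak R_H(n)$ be the minimax error over all instances satisfying Assumptions 1 and 2 with a given, known spectrum.

**Theorem 4.2.** *Fix a spectrum and integers $n,H\ge1$. There are two instances satisfying Assumptions 1 and 2, with the same features, deterministic transitions and data distributions, for which the following holds. For every policy $\pi$ and every algorithm, on one of the two instances,*
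$$|\hat V-V^\pi|\ge\tfrac14\,\omega^{\circ H}(n^{-1/2})$$
*with probability at least $0.3$.*

Together with Theorem 5.2, this gives
$$\tfrac18\,\omega^{\circ H}(n^{-1/2})\ \le\ \mathfrak R_H(n)\ \le\ 14\,\omega^{\circ H}(n^{-1/2}).\tag{1}$$

Let $N_H(\varepsilon)$ be the least $n$ with $\mathfrak R_H(n)\le\varepsilon$. Appendix C derives the following from (1).

**Corollary 4.3.**

1. *If $\lambda_i=1/d$ and $\varepsilon<1/8$, then $N_H(\varepsilon)=\Theta(d^H/\varepsilon^2)$.*
2. *If $p_j=2^{-j}$ and $\varepsilon<1/8$ is fixed, then $N_H(\varepsilon)=H^{(1+o(1))H}$ as $H\to\infty$.*
3. *If $p_j=j^{-\beta}/\zeta(\beta)$ with $\beta>1$, and $\alpha=1-1/\beta$, then*
$$\mathfrak R_H(n)=\Theta\big(n^{-\alpha^H/2}\big),$$
*with constants depending only on $\beta$. Hence $\log N_H(\varepsilon)=\Theta(\alpha^{-H}\log(1/\varepsilon))$ for $\varepsilon\le\varepsilon_0(\beta)$.*

**Remark 1 (The role of the dimension).** Parts 2 and 3 concern infinite-dimensional features, so they do not conflict with the upper bound of WFK. The lower bound in part 1 can also be obtained from their instance by deleting one action. The new content of Theorem 4.2 lies in spectra that are not flat.

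**Remark 2 (Offline versus on-policy data).** Averaging the returns of $O(H^2/\varepsilon^2)$ rollouts of $\pi$ gives error $\varepsilon$ in every MDP. Part 3 is therefore a doubly exponential separation of offline evaluation from both supervised learning and on-policy evaluation.

The data distributions in Theorem 4.2 have optimal second moments, but they are otherwise adversarial. One could hope that a benign distribution, such as the uniform distribution on all states, removes the difficulty.

To test this, fix the state space and features of Section 4.1, one action, and the initial state $(1,1,\dots)$. Let the agent choose $\mu_1,\dots,\mu_H$ freely, in addition to the estimator. Let $\mathfrak D_H(n)$ be the resulting minimax error over all MDPs satisfying Assumption 1.

**Theorem 4.4.** *Let $p_j=j^{-\beta}/\zeta(\beta)$ with $\beta>1$, and let $\alpha=1-1/\beta$. There are $c,C>0$, depending only on $\beta$, such that the following holds for all $H\ge2$ and $n\ge\max\{H,16\}$, with $\ell_n=(\log n)^{-(\beta-1)/2}$.*

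1. *$c\,\ell_n\,n^{-\alpha^{H-1}/2}\le\mathfrak D_H(n)\le C\,n^{-\alpha^{H-1}/2}$.*
2. *If $H\ge C\log\log n$, then $c\min\{1,H\ell_n\}\le\mathfrak D_H(n)\le C\min\{1,H\ell_n\}$.*

*Consequently, for $\varepsilon\le\varepsilon_0(\beta)$ and $H\ge C'(\beta)\log(1/\varepsilon)$, the number of samples needed with the best data distributions is*
$$\exp\Big(\Theta\big((H/\varepsilon)^{2/(\beta-1)}\big)\Big).$$

The proof is in Appendix A. By part 1, choosing the data improves the rate exponent by exactly one level. The upper bound in part 2 uses only that the value functions are bounded and Lipschitz in $\phi$. Thus, once the horizon exceeds a multiple of $\log(1/\varepsilon)$, linearity saves at most a constant factor in the logarithm of the sample size.

### 4.1 Proof of Theorem 4.2

**State Space and Feature Mapping.** Let $\mathcal Z$ be the set of sequences $z=(z_j)$ of complex numbers of modulus one, with one coordinate for each $p_j$. Each $\mathcal S_h$ is a copy of $\mathcal Z$. The action set is arbitrary and all actions have the same effect, so we omit them. Set
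$$\phi(z)=\big(\sqrt{p_j}\,\mathrm{Re}\,z_j,\ \sqrt{p_j}\,\mathrm{Im}\,z_j\big)_j .$$

Call a nonnegative sequence $w$ a *profile* if $\sum_jw_j^2/p_j\le1$. By Cauchy–Schwarz, every profile has $\|w\|_1\le1$. For a profile $w$ and $y\in\mathcal Z$, let
$$f_{w,y}(z)=\mathrm{Re}\sum_jw_j\bar y_jz_j .$$
This equals $\langle\theta,\phi(z)\rangle$, where $\theta$ has $j$-th block $(w_j/\sqrt{p_j})(\mathrm{Re}\,y_j,\mathrm{Im}\,y_j)$, so $\|\theta\|\le1$. Moreover,
$$|f_{w,y}|\le\|w\|_1,\qquad f_{w,y}(e^{\mathrm iu}y)=\|w\|_1\cos u\quad(u\in\mathbb R).\tag{2}$$

**Transitions and Rewards.** Take nonzero profiles $w^1,\dots,w^H$ and points $y^1,\dots,y^H\in\mathcal Z$, to be chosen later. Write $f_h=f_{w^h,y^h}$ and $t_h=\|w^h\|_1$, and set $t_{H+1}=0$. Let $g_h(z)$ be the projection of $f_h(z)$ onto $[-t_{h+1},t_{h+1}]$, and let $\rho_h=f_h-g_h$. Then
$$|\rho_h|=(|f_h|-t_{h+1})_+\le1 .$$

For $b\in\{-1,0,1\}$, define the MDP $M_b$ as follows.

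- The initial state is $y^1$.
- For $h<H$, the state $z\in\mathcal S_h$ moves to $e^{\mathrm iu}y^{h+1}$, where $u=\arccos(g_h(z)/t_{h+1})$.
- The reward at $z\in\mathcal S_h$ takes values $\pm1$ and has mean $b\rho_h(z)$.

**Verifying Assumption 1.** The next lemma verifies realizability and bounds the information in the data. It applies to arbitrary data distributions.

**Lemma 4.5.** *In $M_b$, every policy has $Q_h^\pi=bf_h$. Hence Assumption 1 holds and $V^\pi=bt_1$. Suppose also that*
$$n\sum_{h=1}^H\mathbb E_{\mu_h}(|f_h|-t_{h+1})_+^2\le\frac14 .\tag{3}$$
*Then the law of the data under $M_1$ or $M_{-1}$ is within total variation distance $8^{-1/2}$ of its law under $M_0$. Every algorithm has $|\hat V-V^\pi|\ge t_1/2$ with probability at least $0.3$ on $M_0$ or on $M_1$.*

*Proof.* At level $H$ we have $g_H=0$, so $Q^\pi_H=b\rho_H=bf_H$. For $h<H$, (2) shows that $f_{h+1}$ takes the value $g_h(z)$ at the successor of $z$. By backward induction, $Q_h^\pi=b\rho_h+bg_h=bf_h$.

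Only the rewards depend on $b$. The KL divergence of a sign with mean $\rho$ from a fair sign is at most the $\chi^2$ divergence, which is $\rho^2$. By (3), the KL divergence of the whole dataset is at most $1/4$, and Pinsker's inequality gives the distance bound.

The events $|\hat V|<t_1/2$ and $|\hat V-t_1|<t_1/2$ are disjoint. So the two failure probabilities sum to at least $1-8^{-1/2}>0.6$. ∎

**The Data Distributions.** The data at level $h$ reveal nothing about $b$ when $|f_h|\le t_{h+1}$ almost surely. The covariance fixes the mean square of $f_h$, so we want $|f_h|$ to be constant. We achieve this with the classical planar walk whose steps are perpendicular to its current position. Write $\mathbf 1=(1,1,\dots)$.

**Lemma 4.6.** *For every profile $w$, there is a distribution $\mu$ on $\mathcal Z$ that satisfies Assumption 2 and has $|f_{w,\mathbf 1}(z)|=\|w\|_2/\sqrt2$ almost surely.*

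*Proof.* Let $\mathrm{ph}(x)=x/|x|$, with $\mathrm{ph}(0)=1$. Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. Starting from $S_0=0$, define
$$\xi_j=\mathrm i\,\sigma_j\,\mathrm{ph}(S_{j-1}),\qquad S_j=S_{j-1}+w_j\xi_j .$$
Then $|\xi_j|=1$ and $|S_j|^2=|S_{j-1}|^2+w_j^2$. The sum $S=\sum_jw_j\xi_j$ converges absolutely, and $|S|=\|w\|_2$.

Let $U$ be independent of the signs and uniform on the four points $(\pm1\pm\mathrm i)/\sqrt2$. Let $\mu$ be the law of the sequence
$$z_j=U\,\overline{\mathrm{ph}(S)}\,\xi_j .$$
Then $\sum_jw_jz_j=U\|w\|_2$, whose real part is $\pm\|w\|_2/\sqrt2$.

For $j>k$, we have $\mathbb E z_j\bar z_k=\mathbb E\xi_j\bar\xi_k=0$, because $\sigma_j$ is independent of $(S_{j-1},\xi_k)$. For all $j,k$, we have $\mathbb Ez_jz_k=0$, because $\mathbb EU^2=0$. Therefore the variables $\mathrm{Re}\,z_j$ and $\mathrm{Im}\,z_j$ are all mutually orthogonal, and each has second moment $1/2$.

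It follows that the feature covariance is $\Lambda=\mathrm{diag}(\lambda_i)$. For every $z\in\mathcal Z$,
$$\langle\phi(z),(\Lambda+\gamma)^{-1}\phi(z)\rangle=\sum_j\frac{p_j|z_j|^2}{p_j/2+\gamma}=d_\gamma .\qquad∎$$

**Choosing the Profiles.**

**Lemma 4.7.** *For every $t>0$, there is a profile $w$ with $\|w\|_2\le\sqrt2\,t$ and $\|w\|_1=\omega(t)$.*

*Proof.* Work in the Hilbert space of real sequences with squared norm $\sum_jw_j^2/p_j$. Maximize the continuous linear functional $\sum_jw_j$ subject to $\sum_jw_j^2/p_j\le1$ and $\frac12\sum_jw_j^2\le t^2$. The maximum $W$ is attained by weak compactness, and the maximizer is nonnegative.

Both constraints hold strictly at $w=0$. By Lagrange duality, there are $u,v\ge0$ with
$$W=\sup_w\Big\{\sum_jw_j+u\Big(1-\sum_j\frac{w_j^2}{p_j}\Big)+v\Big(t^2-\frac12\sum_jw_j^2\Big)\Big\}.$$
Replace $u,v$ by $u'=u+\kappa$ and $v'=v+\kappa$, where $\kappa>0$. This raises the supremum by at most $\kappa(1+t^2)$. Put $\gamma=u'/v'$ and maximize over each coordinate to get
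$$W+\kappa(1+t^2)\ \ge\ \frac{d_\gamma}{4v'}+v'(t^2+\gamma)\ \ge\ \sqrt{(t^2+\gamma)d_\gamma}\ \ge\ \omega(t).$$
Letting $\kappa\to0$ gives $W\ge\omega(t)$. Now scale the maximizer by $\omega(t)/W$. ∎

**The Lower Bound.** Take $y^h=\mathbf 1$ for all $h$. Let $w^H$ be given by Lemma 4.7 with $t=1/(2\sqrt n)$. For $h=H-1,\dots,1$, let $w^h$ be given by Lemma 4.7 with $t=t_{h+1}$. Let $\mu_h$ be the distribution of Lemma 4.6 for $w^h$. Then Assumption 2 holds.

For $h<H$, we have $|f_h|\le t_{h+1}$ almost surely under $\mu_h$, so these levels contribute zero to (3). At level $H$ we have $f_H^2\le1/(4n)$ almost surely. Thus (3) holds. By Lemma 4.1,
$$t_1=\omega^{\circ H}\big(\tfrac12n^{-1/2}\big)\ge\tfrac12\,\omega^{\circ H}(n^{-1/2}),$$
and Lemma 4.5 completes the proof. ∎

**Remark 3 (Finding a good policy).** Add to level 1 a new initial state with two actions, which copy the features, rewards and transitions of $y^1$ and $-y^1$. Both assumptions still hold, and the two actions have values $\pm bt_1$. The data laws under $M_1$ and $M_{-1}$ are within distance $2^{-1/2}$. So on one of these MDPs, any algorithm takes the worse action with probability at least $0.14$. Its expected suboptimality is at least $0.28\,t_1\ge\frac18\omega^{\circ H}(n^{-1/2})$.

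## 5 Upper Bounds: LSPE with Level-Dependent Regularization Is Optimal

We now show that errors cannot be amplified further. This section needs realizability only for the policy being evaluated.

**Algorithm 1 (LSPE).** The inputs are $\pi$ and ridge parameters $\gamma_1,\dots,\gamma_H>0$. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, let $(s_i,a_i,r_i,s_i')_{i\le n}$ be the data at level $h$, write $\phi_i=\phi(s_i,a_i)$, and compute:

1. $\hat\Lambda_h=\frac1n\sum_i\phi_i\phi_i^\top$;
2. $\hat\theta_h=(\hat\Lambda_h+\gamma_h)^{-1}\frac1n\sum_i\phi_i\big(r_i+\hat V_{h+1}(s_i')\big)$;
3. $\hat Q_h=\langle\hat\theta_h,\phi\rangle$ and $\hat V_h(s)=\mathbb E_{a\sim\pi(s)}\hat Q_h(s,a)$.

Output $\hat V_1(s_1)$, projected onto $[-1,1]$.

In infinite dimension, step 2 is kernel ridge regression and needs only inner products of features.

**Notation.** Let $\delta=n^{-1/2}$ and $e_{H+1}=0$, and let
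$$e_h=\sup_{(s,a)\in\mathcal S_h\times\mathcal A}\big(\mathbb E(\hat Q_h(s,a)-Q^\pi_h(s,a))^2\big)^{1/2}.$$

The next lemma controls one level. Its multiplicative overhead tends to one as $\gamma_h/\delta^2$ grows, which is what allows a sharp bound after $H$ levels. Both results below are proved in Appendix B.

**Lemma 5.1.** *Under Assumptions 1 and 2, for every $t\ge e_{h+1}+2\delta$,*
$$e_h^2\le(t^2+\gamma_h)\Big(1+\frac{\delta^2}{\gamma_h}\Big)d_{\gamma_h}.$$

**Theorem 5.2.** *There are ridge parameters, depending only on the spectrum, $n$ and $H$, with the following property. Under Assumptions 1 and 2, Algorithm 1 has error at most $14\,\omega^{\circ H}(n^{-1/2})$ for every initial state.*

**The Original Setting.** The lower bound of WFK places no bound on $\|\theta_h^\pi\|$. Their coverage condition implies one, since $\|\theta_h^\pi\|^2=d\,\mathbb E_{\mu_h}(Q^\pi_h)^2\le dH^2$. Dividing the rewards by $H\sqrt d$ therefore yields Assumption 1. Under exactly their assumptions, with $d$ even and $\varepsilon<1/8$, the number of samples per level lies between $\Omega(d^H/\varepsilon^2)$ and $O(H^2d^{H+1}/\varepsilon^2)$. So the base $d/2$ in their theorem can be raised to $d$ and no further.

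## 6 Conclusion

Under realizability and optimal feature coverage, the minimax error of offline policy evaluation is the $H$-fold iterate of the regression error. Geometric amplification is the case in which the iterated function is linear until it saturates. For power-law spectra, each additional level raises the sample complexity to a fixed power, and the loss in the rate exponent persists for the best data distribution chosen without knowledge of the dynamics.

Two questions remain. Our exact construction uses eigenvalues of even multiplicity, and we do not determine the minimax error up to universal constants for other spectra. Also, the lower bound in (1) extends to finding a good policy, but we prove the upper bound only for evaluation.

## Appendix A: Hard Instances for Every Data Distribution

This appendix proves Theorem 4.4. Implicit constants depend only on $\beta$.

### A.1 The Lower Bounds

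Fix arbitrary distributions $\mu_1,\dots,\mu_H$. We use the MDPs of Section 4.1, now choosing the points $y^h$ according to the $\mu_h$.

**Hiding the Maximum from the Data.** Let $L=\lceil6\log n\rceil$. For a profile $w$, put
$$\tau(w)=w_1+\Big(L\sum_{j\ge2}w_j^2\Big)^{1/2}.$$

**Lemma A.1.** *For every profile $w$ and distribution $\mu$ on $\mathcal Z$, there is $y\in\mathcal Z$ with $\mu(|f_{w,y}|>\tau(w))\le2n^{-3}$.*

*Proof.* Let the $y_j$ be independent fair signs. For fixed $z$, we have $f_{w,y}(z)=\sum_jy_jw_j\mathrm{Re}\,z_j$. The first term has magnitude at most $w_1$. Hoeffding's inequality for the remaining terms gives
$$\Pr_y\big(|f_{w,y}(z)|>\tau(w)\big)\le2e^{-L/2}\le2n^{-3}.$$
Integrate over $z\sim\mu$ and apply Fubini's theorem. ∎

Call a sequence of nonzero profiles $w^1,\dots,w^H$ *admissible* if:

- $\tau(w^H)\le1/(4\sqrt n)$;
- for $2\le h<H$, either $\tau(w^h)\le\|w^{h+1}\|_1$ or $w^h=w^{h+1}$;
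- $w^1=w^2$.

Given such a sequence, take $y^1=\mathbf 1$, the prescribed initial state. For $h\ge2$, take $y^h$ from Lemma A.1 applied to $w^h$ and $\mu_h$.

We check (3). If $w^h=w^{h+1}$, then $|f_h|\le t_{h+1}$ everywhere, so the $h$-th expectation in (3) is zero. For any other $h<H$, it is at most $2n^{-3}$, since $|f_h|\le1$. For $h=H$, it is at most $1/(16n)+2n^{-3}$. Hence the left side of (3) is at most $1/16+2H/n^2\le3/16$.

By Lemma 4.5, every admissible sequence gives
$$\mathfrak D_H(n)\ge\|w^1\|_1/4.\tag{4}$$

**Block Profiles.** For an integer $m\ge1$, let $v^m$ equal $\frac12\sqrt{p_{2m}/m}$ on the coordinates $m<j\le2m$, and zero elsewhere. With $\kappa=\frac12(2^\beta\zeta(\beta))^{-1/2}$, we have
$$\sum_j\frac{(v^m_j)^2}{p_j}\le\frac14,\qquad\|v^m\|_1=\kappa\,m^{-(\beta-1)/2},\qquad\tau(v^m)=\sqrt{L/m}\,\|v^m\|_1 .$$
Let $\eta=\|v^{4L}\|_1$. Then $\eta=\Theta(\ell_n)$, $\eta\le1$ and $\tau(v^{4L})=\eta/2$.

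The next lemma gives two ways to increase the value from one level to the level before it. The first applies to small values and the second to larger ones.

**Lemma A.2.**

1. *If $0<t\le\eta$, there is a profile $w$ with $\tau(w)\le t$ and $\|w\|_1=\eta\,(t/\eta)^\alpha$.*
2. *If $\eta/2\le t\le\sqrt{p_1}/2$, there is a profile $w$ with $\tau(w)=t$ and $\|w\|_1=t+\eta/2$.*

*Proof.* For part 1, write $t=\eta x^{-\beta/2}$ with $x\ge1$, and let $m=\lfloor4Lx\rfloor$. Then $Lx\le m\le4Lx$, so
$$\|v^m\|_1\ge\eta x^{-(\beta-1)/2}=\eta(t/\eta)^\alpha .$$
Scale $v^m$ down to a profile $w$ that attains equality. Then $\tau(w)=\sqrt{L/m}\,\|w\|_1\le x^{-1/2}\|w\|_1=t$.

For part 2, take $v^{4L}$ and change its first coordinate from $0$ to $t-\eta/2$. The result has $\sum_jw_j^2/p_j\le1/2$, and it has the stated values of $\tau(w)$ and $\|w\|_1$. ∎

**Proof of the Lower Bound in Part 1.** Start from $t=\eta/(4\sqrt n)$. Apply Lemma A.2(1) repeatedly, each time with $t$ equal to the $\ell_1$ norm just obtained, to produce $w^H,w^{H-1},\dots$. After $k$ applications, the norm is
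$$\eta\,(4\sqrt n)^{-\alpha^k}.\tag{5}$$
Take $k=H-1$ and $w^1=w^2$. The sequence is admissible, and (4) gives $\mathfrak D_H(n)\ge\frac{\eta}{16}\,n^{-\alpha^{H-1}/2}$.

**Proof of the Lower Bound in Part 2.** Let $k_0$ be the least integer with $\alpha^{k_0}\log_2(4\sqrt n)\le1$. Then $1\le k_0=O(\log\log n)$, so $H\ge2k_0$ if $C$ is large enough. After $k_0$ applications of Lemma A.2(1), the norm (5) is at least $\eta/2$.

For the remaining levels down to level 2, apply Lemma A.2(2) as long as the norm is at most $\sqrt{p_1}/2$. Once it exceeds that value, repeat the last profile. Set $w^1=w^2$. The sequence is admissible, and
$$\|w^1\|_1\ge\min\Big\{\frac{\sqrt{p_1}}2,\ \frac{(H-k_0)\eta}2\Big\}\ge\min\Big\{\frac{\sqrt{p_1}}2,\ \frac{H\eta}4\Big\}.$$
Now apply (4). ∎

### A.2 The Upper Bounds

**Part 1.** At levels $2,\dots,H$, draw the coordinates $z_j$ independently and uniformly from the circle. The covariance is $\mathrm{diag}(\lambda_i)$, so Assumption 2 holds at these levels. Theorem 5.2, with horizon $H-1$, gives an estimate $\hat V_2(s)$ with error at most $14\,\omega^{\circ(H-1)}(\delta)$ for each fixed $s\in\mathcal S_2$.

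Take all level-1 samples at $s_1$, and average $r_i+\hat V_2(s_i')$. By independence and Minkowski's inequality, the error is at most $2\delta+14\,\omega^{\circ(H-1)}(\delta)$. By Appendix C, this is $O(n^{-\alpha^{H-1}/2})$.

**Part 2.** The estimate $0$ has error at most $1$, so it suffices to prove the bound $O(H\ell_n)$. Let $m=\lfloor\log n/(2+\beta)\rfloor$. If $m=0$, then $\ell_n=\Omega(1)$ and we are done.

Otherwise, define a rounding $z\mapsto\tilde z$. For $j\le m$, round $z_j$ to a nearest $K_j$-th root of unity, where $K_j=\lceil(m/j)^{\beta/2}\rceil$. For $j>m$, set $\tilde z_j=1$. Then
$$\|\phi(z)-\phi(\tilde z)\|^2\le\sum_{j\le m}\frac{16p_j}{K_j^2}+4\sum_{j>m}p_j=O(m^{1-\beta})=O(\ell_n^2).$$
Hence $|V^\pi_h(z)-V^\pi_h(\tilde z)|=O(\ell_n)$. The number $K$ of rounded points satisfies
$$\log K\le m\log2+\frac\beta2\log\frac{m^m}{m!}\le\Big(1+\frac\beta2\Big)m,$$
so $K\le\sqrt n$.

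Let each $\mu_h$ be uniform on the rounded points. Let $\hat V_h(z)$ be the average of $r_i+\hat V_{h+1}(s_i')$ over the samples at $\tilde z$, or $0$ if there are none. Let $e_h$ be the largest error of $\hat V_h$ at a fixed state.

Conditionally on the number $k$ of samples at $\tilde z$, the error at $z$ is at most $e_{h+1}+O(\ell_n)+\sqrt{8/(k+1)}$. This includes the case $k=0$. Since $k$ is binomial with parameters $n$ and $1/K$, we have $\mathbb E[1/(k+1)]\le K/n\le n^{-1/2}$. Therefore
$$e_h\le e_{h+1}+O(\ell_n)+3n^{-1/4},$$
and so $e_1=O(H\ell_n)$. This bound holds for all $H$ and all $n\ge16$.

**The Sample Complexity.** The last bound shows that $\log n=O((H/\varepsilon)^{2/(\beta-1)})$ suffices for error $\varepsilon$.

Conversely, let $n_0=\lfloor\exp(c_1(H/\varepsilon)^{2/(\beta-1)})\rfloor$ for a small constant $c_1$. If $\varepsilon_0$ is small enough and $C'$ is large enough, then $n_0\ge\max\{H,16\}$ and $H\ge C\log\log n_0$. Part 2 then gives $\mathfrak D_H(n_0)>\varepsilon$. Since $\mathfrak D_H$ is nonincreasing in $n$, more than $n_0$ samples per level are necessary. ∎

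## Appendix B: Analysis of Algorithm 1

### B.1 Proof of Lemma 5.1

We drop the subscript $h$ from $\Lambda_h$, $\hat\Lambda_h$ and $\gamma_h$.

**Lemma B.1.** *If $\|\phi\|\le1$, then for every fixed vector $v$,*
$$\mathbb E\langle v,(\hat\Lambda+\gamma)^{-1}v\rangle\le\Big(1+\frac1{n\gamma}\Big)\langle v,(\Lambda+\gamma)^{-1}v\rangle .$$

*Proof.* Let $\hat u=(\hat\Lambda+\gamma)^{-1}v$ and $q=\langle v,\hat u\rangle=\|\hat u\|_{\hat\Lambda}^2+\gamma\|\hat u\|^2$. Let $u=(\Lambda+\gamma)^{-1}v$, $g_i=\langle u,\phi_i\rangle$ and $x=v-\frac1n\sum_ig_i\phi_i$. By Cauchy–Schwarz,
$$q=\frac1n\sum_ig_i\langle\phi_i,\hat u\rangle+\langle x,\hat u\rangle\le\Big(\frac1n\sum_ig_i^2+\frac{\|x\|^2}\gamma\Big)^{1/2}\sqrt q .$$
Thus $q\le\frac1n\sum_ig_i^2+\|x\|^2/\gamma$.

We have $\mathbb Eg_i^2=\|u\|_\Lambda^2$ and $\mathbb Ex=v-\Lambda u=\gamma u$. The vectors $g_i\phi_i$ are i.i.d. and $\|\phi_i\|\le1$, so $\mathbb E\|x\|^2\le\gamma^2\|u\|^2+\|u\|_\Lambda^2/n$. Therefore
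$$\mathbb Eq\le\Big(1+\frac1{n\gamma}\Big)\big(\|u\|_\Lambda^2+\gamma\|u\|^2\big),$$
and the last factor equals $\langle v,(\Lambda+\gamma)^{-1}v\rangle$. ∎

Now fix $(s,a)$, let $v=\phi(s,a)$, and define $\hat u$ and $q$ as above. Put
$$k_i=\frac{\langle\hat u,\phi_i\rangle}n,\qquad\nu_i=r_i+V^\pi_{h+1}(s_i')-Q_h^\pi(s_i,a_i),\qquad\Delta=\hat V_{h+1}-V^\pi_{h+1}.$$
Since $\sum_ik_i\phi_i=v-\gamma\hat u$, realizability gives
$$\hat Q_h(s,a)-Q_h^\pi(s,a)=-\gamma\langle\hat u,\theta_h^\pi\rangle+\sum_ik_i\nu_i+\sum_ik_i\Delta(s_i').$$

Condition on the pairs $(s_i,a_i)_{i\le n}$, which determine $\hat u$ and $k$. We bound the conditional $L^2$ norm of each term.

- The first is at most $\gamma\|\hat u\|$, because $\|\theta_h^\pi\|\le1$.
- The $\nu_i$ are independent and centered. Their variances are at most $4$, because $|r_i+V^\pi_{h+1}(s_i')|\le2$. So the second is at most $2\|k\|_2=2\delta\|\hat u\|_{\hat\Lambda}$.
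- The function $\Delta$ is independent of the level-$h$ data, so each $\Delta(s_i')$ has conditional $L^2$ norm at most $e_{h+1}$. By Minkowski's inequality, the third is at most $e_{h+1}\|k\|_1\le e_{h+1}\|\hat u\|_{\hat\Lambda}$.

The sum of these bounds is at most
$$\gamma\|\hat u\|+t\|\hat u\|_{\hat\Lambda}\le\sqrt{(t^2+\gamma)\,q},$$
by Cauchy–Schwarz. Square, take expectations, and apply Lemma B.1 and Assumption 2. ∎

### B.2 Proof of Theorem 5.2

Let $B_{H+1}=0$ and $B_h=\omega(B_{h+1}+3\delta)+\delta$. We first choose the ridge parameters so that $e_h\le B_h$ for all $h$.

Suppose $e_{h+1}\le B_{h+1}$, and let $t=B_{h+1}+2\delta$. By the definition of $\omega$, there is $\gamma^*>0$ with $((t+\delta)^2+\gamma^*)\,d_{\gamma^*}\le B_h^2$. Set $\gamma_h=\gamma^*+t\delta$. Then $d_{\gamma_h}\le d_{\gamma^*}$, and
$$(t^2+\gamma_h)\Big(1+\frac{\delta^2}{\gamma_h}\Big)=t^2+\gamma_h+\frac{t^2\delta^2}{\gamma_h}+\delta^2\le(t+\delta)^2+\gamma^* .$$
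Lemma 5.1 now gives $e_h\le B_h$.

It remains to compare $B_1$ with $u_H$, where $u_k=\omega^{\circ k}(\delta)$. If $u_H=1$, the theorem holds because both the output and $V^\pi$ lie in $[-1,1]$.

Otherwise $u_k<1$ for all $k\le H$, since $\omega(1)=1$. By Lemma 4.1(2), $u_k\ge2^{k/2}\delta$ for these $k$. Let $x_k=B_{H+1-k}+3\delta$, so that
$$x_0=3\delta,\qquad x_{k+1}=\omega(x_k)+4\delta .$$
We claim that $x_k\le c_ku_k$ for $k\le H$, where $c_k=4\sum_{i=0}^k2^{-i/2}$. This holds for $k=0$. If it holds for some $k<H$, then Lemma 4.1(1) gives
$$x_{k+1}\le c_ku_{k+1}+4\delta\le\big(c_k+4\cdot2^{-(k+1)/2}\big)u_{k+1}=c_{k+1}u_{k+1}.$$
Since $c_H<14$, we get $e_1\le B_1\le x_H\le14u_H$. Projecting onto $[-1,1]$ does not increase the error. ∎

## Appendix C: Proof of Corollary 4.3

**Flat Spectrum.** Here $d_\gamma=1/(1/d+\gamma)$, so $\omega(t)=\min\{1,\sqrt d\,t\}$. Hence $\omega^{\circ H}(t)=\min\{1,d^{H/2}t\}$, and (1) gives the claim.

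**Geometric Spectrum.** Write $t=e^{-x/2}$ with $x\ge0$. We have $\sum_j\min\{2^{-j},2t^2\}=\Theta(t^2(1+x))$. By Lemma 4.1, one application of $\omega$ replaces $x$ by a number $x'$ with
$$x'=x-\log(1+x)+O(1),\qquad0\le x'\le(x-\log2)_+ .$$
The iteration starts at $x=\log n$. Fix $\kappa\in(0,1)$.

Suppose $n=\lceil H^{(1+\kappa)H}\rceil$. Each step lowers $x$ by at most $(1+o(1))\log H$. So the value of $x$ after $H$ steps tends to infinity with $H$, and $\mathfrak R_H(n)\to0$.

Suppose instead $n\le H^{(1-\kappa)H}$. While $x\ge H/\log H$, each step lowers $x$ by at least $(1-o(1))\log H$. So $x<H/\log H$ after at most $(1-\kappa+o(1))H$ steps. A further $O(H/\log H)$ steps bring $x$ to zero. For large $H$, therefore, $\omega^{\circ H}(n^{-1/2})=1$ and $\mathfrak R_H(n)\ge1/8$.

**Power-Law Spectrum.** For $t\le1$, splitting the sum at $j=t^{-2/\beta}$ gives $\sum_j\min\{p_j,2t^2\}=\Theta(t^{2\alpha})$. By Lemma 4.1(3), there are constants $0<c\le1\le C$, depending only on $\beta$, with
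$$c\,t^\alpha\le\omega(t)\le C\,t^\alpha\qquad\text{for }0<t\le1 .$$
The iterates stay in $(0,1]$, and $\sum_{k\ge0}\alpha^k=\beta$. Hence
$$c^\beta\,t^{\alpha^H}\le\omega^{\circ H}(t)\le C^\beta\,t^{\alpha^H}.$$
Substituting $t=n^{-1/2}$ in (1) gives the stated error, and solving for $n$ gives the sample complexity. ∎
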